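\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Solitons and Conditional Waiting Times for Large Lots\\
in Long Symmetric Tandem Polling Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an infinite line of identical polling stations with two product types, exhaustive service, zero switchover times, Poisson arrivals at rate $\lambda$, and exponential service at rate $\mu$, where $\rho=\lambda/\mu<1$. We condition on the order in which products are released. This plan consists of a fixed number of type 1 lots in a stream of type 2. The lots and the gaps between them have lengths of order $L$ and satisfy a no-ties condition that holds for most plans. We prove that, with probability tending to one as $L\to\infty$, the line regroups the type 1 customers into lots that never change again. Their sizes are the soliton sizes of the plan in the box-ball automaton, up to random corrections of order one whose limiting joint law we determine. A customer who ends in a lot of size $\Lambda$ has long-run waiting time $1/(\mu-\lambda)+(1+o(1))\rho^{\Lambda}/(\mu(1-\rho)^2)$ per station. The collisions are inelastic: in the limit, a short run loses on average $(1+\rho)^2/(2(1-\rho)^2)$ customers at each changeover it crosses.
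\end{abstract}

\section{Introduction}\label{Intro}
Under exhaustive polling, a server stays with one product until no customer of that product is left. The rule is common in manufacturing because it saves changeovers; see Boon et al.\ \cite{Boon} for applications. It also lets customers overtake each other. When polling stations are placed in tandem, the waiting time of a customer therefore depends on the types of the customers around it. Suman and Krishnamurthy \cite{SK} estimate such conditional waiting times for two stations. For longer lines they suggest treating the stations two at a time.

This paper asks what a very long line does to a production plan. Suppose that product 1 is released in a few large lots, separated by long runs of product 2. Any two stations will almost certainly leave this order alone, since a run can be overtaken only when all of it is queued at one station. Over many stations these rare events add up. Which lots come out at the far end, and how long does a given customer wait, conditional on the plan?

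We answer this for identical exponential stations with equal service rates for the two products and no switchover times. The plan has a fixed number of lots, its runs have lengths of order $L\to\infty$, and certain near ties between lengths are excluded. The lots that come out need not be those that went in. For example, lots of $5L$ and $4L$ customers, released with $2L$ customers of the other product between them, come out as lots of about $7L$ and $2L$. The general rule is the algorithm by which Takahashi and Satsuma \cite{TS} identify the solitons of their box-ball automaton.

Under these assumptions we make three contributions. First, we prove that with high probability the plan resolves into its solitons, in decreasing order of size, and that these persist at all later stations. Second, we find the limiting joint law of the differences between the final lot sizes and the soliton sizes. It is built from one random variable, which has an explicit mean and an exact symmetry. Third, we determine the leading correction, due to overtaking, to each type 1 customer's waiting time per station. These statements form Theorem \ref{T1}. Theorem \ref{T2} treats one short run followed by order $L$ longer runs, where the corrections add up to a finite fraction of the short run.

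Section \ref{Lit} discusses earlier work, and Section \ref{Model} defines the model. Section \ref{Prelim} states six preliminary results, which are proved in Appendix \ref{App}. Section \ref{Main} derives the lot sizes and waiting times. Sections \ref{Num} and \ref{Ext} give examples and the extension to long plans, and Section \ref{Concl} concludes.

\section{Literature Review}\label{Lit}
The related work falls into four groups.

\medskip\noindent\textbf{Polling Queues in Tandem}: A single exhaustive polling station with Poisson input can be analyzed through branching processes \cite{Resing}. Much less is known in tandem. Reiman and Wein \cite{RW} approximate the sojourn time distribution, conditional on the state seen at arrival, in a two-product line. They work in heavy traffic under a conjectured time scale decomposition. Suman and Krishnamurthy \cite{SK} estimate conditional mean waiting times at two stations by enumerating sample paths, and in \cite{SK2} they approximate mean waiting times at two stations with setups. These are the closest papers to ours. We keep the load fixed and let the number of stations grow.

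\medskip\noindent\textbf{Long Lines of Queues}: Mountford and Prabhakar \cite{MP} show that a long exponential line turns an ergodic input into a Poisson stream. Martin and Prabhakar \cite{MaP} describe the fixed points for several classes under priorities. In that setting a customer's class decides whom it may overtake. Under polling, overtaking depends on the lengths of the runs.

\medskip\noindent\textbf{Solitons}: The box-ball system \cite{TS} is a limit of the discrete Lotka--Volterra equation \cite{TTMS}. The continuous-time Volterra lattice and its scattering were studied by Kac and van Moerbeke \cite{KvM} and Moser \cite{Moser}. For the automaton with random initial data see \cite{CKST,FG,FNRW,LLP}. A queue appears in those papers as the carrier that performs the deterministic update, which differs from the role of the queues here. Keating et al.\ \cite{KKLL} study a carrier that fails at random, and obtain diffusive limits for the positions of the balls. Rates that are exponentially small in a domain length also occur in driven lattice gases \cite{EKKM}.

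\medskip\noindent\textbf{Comparison Methods}: Queue lengths at different stations are correlated over long distances. We handle this by slightly changing the arrival rate and then using induction over scales. This strategy comes from work on fronts and walks driven by particle systems, in particular Baldasso and Teixeira \cite{BT} and Arcanjo et al.\ \cite{ABHS}. Our Result \ref{R3} is a version of their decoupling. Its proof uses the exit point argument of Bal\'azs et al.\ \cite{BCS} and the path crossing comparison of Cator and Pimentel \cite{CP}. We claim no novelty for these tools.

\medskip
To our knowledge, neither the connection between polling lines and solitons nor the collision law found below has appeared before.

\section{Model Description and Approach}\label{Model}
\subsection{Model Description}
The stations are numbered $t=1,2,\dots$ and have infinite buffers. Customer $k\in\ZZ$ arrives at station 1 at time $D_0(k)$, where $D_0(0)=0$ and the gaps are independent exponentials of rate $\lambda$. All service times are independent exponentials of rate $\mu$, and $\rho=\lambda/\mu<1$. Each server is exhaustive, serves each type in order of arrival, switches instantly, and idles only when its station is empty. The waiting time $W_n$ of a customer is the time from its arrival until it leaves station $n$. As in \cite{SK}, it includes service.

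The \emph{rank} of a customer at a station is its place in the order of departures. A customer of higher rank is \emph{behind}. Let $S_t(k)$ be the duration of the service of rank $k$ at station $t$. This service ends at time
\begin{equation}\label{rec}
D_t(k)=\max_{j\le k}\Big\{D_{t-1}(j)+\sum_{i=j}^{k}S_t(i)\Big\}
\end{equation}
and leaves $Q_t(k)=\#\{j>k:D_{t-1}(j)<D_t(k)\}$ customers at the station. These quantities do not depend on the types, so the classical results for M/M/1 queues in tandem apply. For each $t$, the gaps of $D_t$ are independent exponentials of rate $\lambda$ \cite{Burke}. For each $k$, the differences $D_t(k)-D_{t-1}(k)$, $t\ge1$, are independent exponentials of rate $\mu-\lambda$ \cite{Reich}. The law of the field $Q$ is invariant under shifts of $k$ and forward shifts of $t$.

The types, listed by rank, form a \emph{word}. A \emph{run} is a maximal interval of one type, a \emph{lot} is a run of type 1, and a \emph{changeover} is a boundary between runs. The input word is a deterministic \emph{plan} $(\ell_1,\dots,\ell_N)$ with $N=2r-1$. Starting at rank 1, it has $\ell_1$ customers of type 1, then $\ell_2$ of type 2, and so on. All other customers are of type 2, so there are $r$ lots. We put $\ell_0=\ell_{N+1}=\infty$. Run $i$ lies between changeovers $i-1$ and $i$.

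\subsection{Solitons of a Plan}
Take the shortest finite run, say run $i$, and record its length. Delete it and its two changeovers, and replace its two neighbors by one run of length
\[
\ell_{i-1}+\ell_{i+1}-\ell_i .
\]
Repeat until no finite run is left. Call the recorded lengths, in order, $s_r,s_{r-1},\dots,s_1$. This is the Takahashi--Satsuma algorithm in the form given in \cite[Section 2]{FG}, with type 1 customers as balls. The $s_j$ are the \emph{soliton sizes}. For $h>j$, let $\nu_{hj}\in\{0,1,2\}$ be the number of changeovers deleted with $s_j$ that lie behind those deleted with $s_h$.

Fix $\delta\in(0,1)$ and let $L$ be a large integer. A length is \emph{moderate} if it lies in $[\delta L,L/\delta]$. A plan is \emph{separated} if $\ell_1,\dots,\ell_N$ are moderate and, at each step of the algorithm, every other run exceeds the shortest by at least $L^{2/3}$. In that case $s_{j-1}-s_j\ge L^{2/3}$. The lengths being compared are alternating sums over disjoint blocks of the $\ell_i$. Hence, for fixed $r$, all but a fraction $O(L^{-1/3})$ of the plans with moderate runs are separated.

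\subsection{Approach}
We first show that a run of length $\ell$ is overtaken at a fraction of about $\rho^{\ell+1}$ of the stations, and that successive overtakings are well described by a Markov chain. In this chain the shortest run drifts back through the run behind it. When the remainder of that run becomes the shorter of the two, it takes over the motion. A short run is thus relayed, with alternating type, to the rear of the plan, where it leaves as a lot. This carries out one step of the algorithm. Finally we show that lots which have left never meet again.

\section{Preliminaries}\label{Prelim}
Results \ref{R1} and \ref{R2} describe the action of a station and the probabilities of long queues. Result \ref{R3} separates a station from those far upstream. Result \ref{R4} gives the speed of an isolated lot, Result \ref{R5} the Markov approximation, and Result \ref{R6} the collision law. The constants $c,C>0$ may change from line to line and depend on the fixed parameters. In Results \ref{R2} and \ref{R3} the bounds are uniform over arrival rates near $\lambda$. Throughout, $L$ is sufficiently large.

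\begin{result}\label{R1}
Station $t$ changes the word by the following sweep through the ranks $k$ in increasing order. If a run currently occupies $(k,k+\ell]$ and $Q_t(k)>\ell$, the letters at $k+1$ and $k+\ell+1$ are exchanged. Thus a run found at $(k,k+\ell]$ moves back by
\[
\xi_t(k,\ell)=\min\{x\ge0:Q_t(k+x)\le\ell\}
\]
ranks, provided that the run behind it is longer than this. Customers are permuted only within busy periods.
\end{result}

A \emph{move} of run $i$ by $x$ therefore adds $x$ to $\ell_{i-1}$ and subtracts $x$ from $\ell_{i+1}$. To describe its size, let $X$ be the total number of customers served in $G$ independent M/M/1 busy periods, where $G$ is independent of them and $\PP(G=j)=(1-\rho)\rho^{j-1}$ for $j\ge1$.

\begin{result}\label{R2}
\begin{enumerate}
\item[(a)] We have $\PP(Q_t(k)\ge q)=\rho^q$, and $\PP(\xi_t(k,\ell)\ge x)=\rho^{\ell+1}\PP(X\ge x)$ for $x\ge1$. Moreover
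\[
\EE X=\frac1{(1-\rho)^2},\qquad \EE X^2=\frac{(1+\rho)^2}{(1-\rho)^4},\qquad \PP(X=1)>0 .
\]
The law of $X$ is locally Lipschitz in $\lambda$ in total variation. Both $X$ and the number of customers in the busy period containing a given rank have exponential tails.
\item[(b)] If $q$ is moderate and $t<t'$, then $\PP(Q_t(k)>q,\ Q_{t'}(k')>\delta L/2)\le\rho^qe^{-c\sqrt L}$ for all $k,k'$.
\item[(c)] If $q\ge\delta L/2$ and $|k'-k|\ge\delta L$, then $\PP(Q_t(k)>q,\ Q_t(k')>q)\le\rho^qe^{-cL}$.
\end{enumerate}
\end{result}

Fix a large integer $m$. For each $s\ge0$, form two comparison lines by feeding station $s+1$ with new independent Poisson streams of rates $\lambda\pm m^{-1/10}$, keeping the service times $S_t$ for $t>s$. Denote their queue lengths by $Q^{\pm,s}$. Let $\F_s$ be generated by $D_0$, by $S_1,\dots,S_s$, and by the new streams with index less than $s$. Then $Q^{\pm,s}$ is independent of $\F_s$, and $Q_t^{\pm,s}$ is $\F_t$-measurable.

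\begin{result}\label{R3}
For $t\ge s+m$ and any $k$, with probability at least $1-\exp(-m^{1/6})$,
\begin{equation}\label{sand}
Q_t^{-,s}(k)\le Q_t(k)\le Q_t^{+,s}(k).
\end{equation}
\end{result}

\begin{result}\label{R4}
Let $\ell$ be moderate and put $v=v(\ell)=\rho^{\ell+1}/(1-\rho)^2$. Let $Y_0=0$ and $Y_t=Y_{t-1}+\xi_t(Y_{t-1},\ell)$, so that $Y_t$ is the position of an isolated lot of size $\ell$. For fixed $\varepsilon\in(0,1/2)$, with probability at least $1-e^{-L^2}$,
\[
|Y_T-vT|\le\varepsilon vT\qquad\text{for all }T\ge e^{\sqrt L}/v .
\]
\end{result}

Next we define the \emph{Volterra chain} on words. At each step it picks a finite run $i$ with probability proportional to $u_i=\rho^{\ell_i+1}$ and moves it by an independent copy of $X$. It is stopped if this would exhaust run $i+1$. The name comes from the mean drift when the $u_i$ are used as jump rates. That drift is $\dot\ell_i=(u_{i+1}-u_{i-1})\EE X$, which after a change of time unit is the Volterra lattice $\dot u_i=u_i(u_{i-1}-u_{i+1})$.

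It is convenient to remove lots that have left the plan. To \emph{cut} the last lot is to relabel it as type 2. We do so as soon as the run in front of it is finite and has length at least $L^5$. The \emph{trimmed line} applies this rule after each station, and the chain applies it after each step. A word is \emph{admissible} if it has at least two lots, they all lie in $[1,L^6]$, its shortest run is moderate, and all its finite runs are shorter than $L^5$.

\begin{result}\label{R5}
Start the trimmed line and the Volterra chain from the same admissible word, and stop them at the first word that is not admissible. They can be coupled so that the following holds with probability $1-o(1)$, uniformly in the word. They make the same sequence of moves, and the line makes them at distinct stations. Each move comes within $L^{14}\rho^{-\ell_*}$ stations of the previous move (or of the start), where $\ell_*$ is the current shortest length.
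\end{result}

Finally, let $\dots<y_0<y_1<\dots$ be a stationary renewal process on $\ZZ$ with gaps distributed as $X$. Given this process, let $\eta_j\in\{0,1\}$ be independent, with
\[
\PP(\eta_j=1)=p(y_j),\qquad p(y)=\frac1{1+\rho^{y}} .
\]
Write $\eta(z)=\eta_j$ for $y_j\le z<y_{j+1}$, and define the \emph{collision loss}
\begin{equation}\label{Xi}
\Xi=\sum_{z\in\ZZ}\big(\one\{z\ge0\}-\eta(z)\big).
\end{equation}

\begin{result}\label{R6}
The term with index $z$ in \eqref{Xi} is nonzero with probability at most $Ce^{-c|z|}$, so $\Xi$ is well defined and has exponential tails. Moreover
\[
\EE\,\Xi=\kappa:=\frac{(1+\rho)^2}{2(1-\rho)^2},\qquad
\PP(\Xi=-j)=\rho^{j}\,\PP(\Xi=j)\quad(j\in\ZZ).
\]
\end{result}

\section{Determination of Lot Sizes and Waiting Times}\label{Main}
\begin{theorem}\label{T1}
Fix $\lambda<\mu$, $r\ge2$, $\delta\in(0,1)$ and $\varepsilon\in(0,1/2)$. Consider the line of Section \ref{Model} with a separated plan of $r$ lots. Let $V_{hj}$, $h>j$, be independent, with $V_{hj}$ a sum of $\nu_{hj}$ independent copies of $\Xi$. These variables can be coupled with the line so that the following statements hold with probability tending to one as $L\to\infty$, uniformly over such plans.
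\begin{enumerate}
\item[(i)] The plan passes unchanged through the first $\rho^{-(1-\varepsilon)s_r}$ stations.
\item[(ii)] The output of every station $n\ge\rho^{-(1+\varepsilon)s_2}$ has exactly $r$ lots. In order of departure, their sizes are $\Lambda_1>\dots>\Lambda_r$, where
\begin{equation}\label{sizes}
\Lambda_j=s_j+\sum_{h>j}V_{hj}-\sum_{h<j}V_{jh}.
\end{equation}
\item[(iii)] Tag the $a$-th type 1 customer of the plan, and let $j$ be the least index with $a\le\Lambda_1+\dots+\Lambda_j$. Every limit point $w$ of its waiting time per station $W_n/n$ satisfies
\begin{equation}\label{wait}
(1-\varepsilon)\frac{\rho^{\Lambda_j}}{\mu(1-\rho)^2}\le w-\frac1{\mu-\lambda}\le(1+\varepsilon)\frac{\rho^{\Lambda_j}}{\mu(1-\rho)^2}.
\end{equation}
\end{enumerate}
\end{theorem}

Part (i) follows from a union bound, since by Results \ref{R1} and \ref{R2}(a) any given station would change the plan with probability at most $N\rho^{s_r}$. The rest of this section proves (ii) and (iii). We apply the preliminary results with $\delta/(2r)$ in place of $\delta$, so that all lengths $s_j+o(L)$ are moderate. Put $g=\lfloor\sqrt L\rfloor$.

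\subsection{Analysis of One Collision}
\begin{result}\label{R7}
Suppose that the lots of a word lie in $[1,L^3]$, and that run $i<N$ has length $a$, with $a\pm g$ moderate. Suppose that every other run has length at least $a+g$, and that run $i+2$ has length at least $a+4g$. Run the Volterra chain until $\ell_i-\ell_{i+1}\ge g$. It can be coupled with a copy of $\Xi$ so that, with probability at least $1-e^{-cg}$:
\begin{itemize}
\item only runs $i$ and $i+1$ move, and run $i+1$ moves by at most $2g$ in total;
\item the shortest length stays within $g/2$ of $a$;
\item run $i+1$ ends with length $a-\Xi$.
\end{itemize}
\end{result}

\begin{proof}
First allow only runs $i$ and $i+1$ to move. A move of either run increases $y=\ell_i-\ell_{i+1}$ by a copy of $X$. A step from $y$ is a move of run $i+1$ with probability
\[
\frac{\rho^{\ell_{i+1}}}{\rho^{\ell_i}+\rho^{\ell_{i+1}}}=p(y),
\]
independently of its size. So the values of $y$ form a renewal process started at or below $-g$, and its steps are labeled as in \eqref{Xi}.

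The law of $X$ is aperiodic and has an exponential tail. Such a renewal process can be coupled with the stationary one so that the distance to the point where they merge has an exponential tail \cite{Lindvall}. We use the same labels after they merge. Outside an event of probability $e^{-cg}$, they merge before $-g/2$, run $i+1$ has not moved by then, all terms of \eqref{Xi} with $|z|\ge g/8$ vanish, and $y$ stops in $[g,3g/2]$. Then at each step $\ell_i=a+\sum_{z<y}\eta(z)$, and hence
\[
\min(\ell_i,\ell_{i+1})=\ell_i-\max(y,0)=a-\sum_{z<y}\big(\one\{z\ge0\}-\eta(z)\big).
\]
This stays within $g/2$ of $a$ and ends at $a-\Xi$. Run $i+1$ moves by $y-\Xi\le2g$ in total.

Meanwhile run $i-1$ only grows, run $i+2$ loses at most $2g$, and the remaining runs do not change. So all these runs exceed the shortest by at least $g/2$. There are at most $L^3$ runs and $2L^3$ steps. The unrestricted chain therefore picks another run with probability at most $2L^6\rho^{g/2}$.
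\end{proof}

\subsection{Analysis of One Passage}\label{Passage}
Suppose that the word is $(\ell_1,\dots,\ell_N)$ with $N\ge3$, and that every other run exceeds run $i$ by at least $L^{2/3}/2$. Apply Result \ref{R7} in turn to the pairs $(j,j+1)$ for $j=i,\dots,N-1$. By the Markov property we may use independent losses $\Xi_j$. Collision $j$ starts with run $j$ at length $a_j$, where
\[
a_i=\ell_i,\qquad a_{j+1}=a_j-\Xi_j .
\]
Run $j+1$ is shortened from $\ell_{j+1}$ to $a_{j+1}$ by the moves of run $j$ alone. So run $j$ moves by $\ell_{j+1}-a_{j+1}$ in total, and this amount is added to run $j-1$. The runs left in front thus have final lengths
\begin{equation}\label{pass}
\ell'_{i-1}=\ell_{i-1}+\ell_{i+1}-\ell_i+\Xi_i,\qquad
\ell'_j=\ell_{j+2}+\Xi_j+\Xi_{j+1}\quad(i\le j\le N-2).
\end{equation}

We check the hypotheses of Result \ref{R7} at the start of collision $j>i$. Since $\EE\,\Xi>0$, all the $a_j$ are at most $\ell_i+g$ with probability $1-o(1)$. Run $j-1$ has length at least $a_j+g$ by the stopping rule. The runs in front of it have the lengths \eqref{pass} or are unchanged. Run $j+1$ has lost at most $2g$, and the later runs are unchanged. So all runs other than $j-1$ and $j$ exceed $a_j$ by at least $L^{2/3}/3$, as required.

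After the last collision, or at once if $i=N$, the last lot has length $a_N$ and is shorter than every other run by at least $g$. It is cut after at most $L^5$ further moves. Another run moves first with probability at most $NL^5\rho^{g}$. The remaining word has $N-2$ finite runs and lies within the original extent of the plan. By \eqref{pass}, it is obtained by one step of the soliton algorithm with one correction. For $i\le j<N$, the loss $\Xi_j$ is added to both runs adjacent to the old changeover $j+1$.

\subsection{Analysis of Successive Passages}
Give each changeover of the plan an account, initially zero. During a passage, credit $\Xi_j$ to changeover $j+1$ of the current word. We claim that after each passage, the length of each finite run is its length in the algorithm plus the accounts of its two changeovers. This follows by induction from \eqref{pass}, because the accounts of the two deleted changeovers cancel in $\ell_{i-1}+\ell_{i+1}-\ell_i$.

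There are at most $r^2$ collisions, so the accounts are $O(g)$. Since the plan is separated, each passage selects the same run as the algorithm, with a margin of at least $L^{2/3}/2$. The run corresponding to $s_j$ starts with length $s_j$ plus the accounts of its changeovers, which total $\sum_{h>j}V_{hj}$. It then pays one loss to each surviving changeover behind it, and these total $\sum_{h<j}V_{jh}$. So lots of sizes $\Lambda_r,\dots,\Lambda_2$ are cut in this order, and one lot of size $\Lambda_1$ remains.

All words before the last cut are admissible. By Result \ref{R5}, the same description holds for the trimmed line with probability $1-o(1)$. Up to the cut of lot $j$, the shortest length is at most $s_j+O(g)$ and the number of moves is polynomial in $L$. So lot $j\ge2$ is cut at a station
\begin{equation}\label{tau}
\tau_j\le\rho^{-s_j}e^{C\sqrt L}.
\end{equation}
Put $\tau_1=\tau_2$.

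\subsection{Analysis of the Departed Lots}
After station $\tau_j$, let lot $j$ continue as an isolated lot driven by the same field $Q$. We show that the true word is the superposition of these lots and the trimmed word.

There are only $e^{O(L)}$ possible starting stations, starting ranks and sizes. So, with probability $1-o(1)$, the conclusion of Result \ref{R4} holds for all of them. Write $Y^{j}_t$ for the position of lot $j$ and $v_j=v(\Lambda_j)$. Since $Y^j_t$ is nondecreasing, for $t\ge\tau_j$ we have
\begin{equation}\label{pos}
Y^j_t\le3e^{\sqrt L}+2v_jt,\qquad\text{and}\qquad
Y^j_t\ge\tfrac12v_j(t-\tau_j)\ \text{ if }v_j(t-\tau_j)\ge e^{\sqrt L}.
\end{equation}
For $j\ge2$ put $\theta_j=\rho^{-(s_j+s_{j-1})/2}$, and let $\beta_t=(L+\log t)^2$. By Result \ref{R2}(a) and union bounds, two more events have probability $1-o(1)$:
\begin{enumerate}
\item[(A)] $Q_t(k)\le s_{j-1}-L^{3/5}$ for all $j\ge2$, $t\le\theta_j$ and $0\le k\le L^6$.
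\item[(B)] For all $t\ge1$, each busy period of station $t$ that meets the ranks $[0,(Lt)^7]$ has at most $\beta_t$ customers.
\end{enumerate}
Indeed, the failure probabilities are at most $CL^6\rho^{L^{2/3}/2-L^{3/5}}$ and $C\sum_t(Lt)^7e^{-c\beta_t}$. Under (B), no type 1 customer moves by more than $\beta_t$ at station $t$, so all of them stay in the range covered by (B).

Consider the gap in front of lot $j\ge2$ after station $t\ge\tau_j$. At the cut, every finite run of the remaining word has length at least $s_{j-1}-O(g)$. By (A), nothing in front of lot $j$ moves up to station $\theta_j$. Until then the gap is at least $L^5$, while $\beta_{t+1}=O(L^2)$.

For $t\ge\theta_j$, separation and \eqref{tau} give
\[
t\ge2\tau_j,\qquad v_jt\ge e^{cL^{2/3}},\qquad v_{j-1}\le e^{-cL^{2/3}}v_j .
\]
By \eqref{pos}, lot $j$ is then beyond rank $v_jt/4$. Every type 1 customer in front of it has rank at most $4e^{\sqrt L}+2v_{j-1}t\le v_jt/8$. So the gap is at least $v_jt/8$. This exceeds $\beta_{t+1}$, because $\log t\le\log(v_jt)+CL$.

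Thus a lot that has been cut never shares a busy period with any other type 1 customer. Given $Q_t$, the output in a busy period depends only on the input in that busy period. Induction on $t$ now shows that the superposition is the true word. Together with \eqref{tau}, this proves (ii).

\subsection{Waiting Time Analysis}
Customers of one type keep their order, so the tagged customer ends in lot $j$. Let $K_n$ be its rank at station $n$. By Result \ref{R4}, the limit points of $K_n/n$ lie in $[(1-\varepsilon)v_j,(1+\varepsilon)v_j]$. In particular $0\le K_n\le n$ for large $n$. Now
\[
W_n=D_n(0)+\big(D_n(K_n)-D_n(0)\big)-D_0(K_0).
\]
The results of Reich and Burke quoted in Section \ref{Model}, Chernoff bounds and the Borel--Cantelli lemma give, almost surely,
\[
D_n(0)=\frac n{\mu-\lambda}+o(n),\qquad
\max_{0\le k\le n}\Big|D_n(k)-D_n(0)-\frac k\lambda\Big|=o(n).
\]
So $W_n=n/(\mu-\lambda)+K_n/\lambda+o(n)$. Since $v_j/\lambda=\rho^{\Lambda_j}/(\mu(1-\rho)^2)$, this is \eqref{wait}. The proof of Theorem \ref{T1} is complete. \qed

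\section{Numerical Illustration}\label{Num}
Table \ref{Tab} evaluates the formulas of Theorem \ref{T1} for five plans. The entries are limiting values, not simulation estimates.

\begin{table}[h]
\centering
\caption{Plans and their solitons, in units of $L$.}\label{Tab}
\begin{tabular}{|c|c|c|c|}
\hline
Plan & Lots released & Solitons $(s_j)$ & Mean of the limit law of $(\Lambda_j-s_j)$\\
\hline
$(7,4,2)$ & $7,2$ & $7,2$ & $0,\ 0$\\
$(2,4,7)$ & $2,7$ & $7,2$ & $2\kappa,\ -2\kappa$\\
$(5,2,4)$ & $5,4$ & $7,2$ & $\kappa,\ -\kappa$\\
$(5,3,4)$ & $5,4$ & $6,3$ & $\kappa,\ -\kappa$\\
$(6,4,5,1,3)$ & $6,5,3$ & $9,4,1$ & $2\kappa,\ -\kappa,\ -\kappa$\\
\hline
\end{tabular}
\end{table}

The first three plans have the same solitons and differ only in the corrections. The third and fourth release the same lots. In the third, the last type 1 customer has $L$ fewer customers of the plan ahead of it. Yet with high probability it waits longer in the long run, since its excess per station is $\rho^{2L+o(L)}$ instead of $\rho^{3L+o(L)}$. In general $s_r=\min_i\ell_i$, so the delay of the last type 1 customer is set by the shortest run of \emph{either} product, wherever it lies in the plan.

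The mean loss $\kappa$ is $4.5$ at $\rho=0.5$. At the loads $0.7$ and $0.9$ used in \cite{SK}, it is about $16.1$ and $180.5$. The number of stations in Theorem \ref{T1} is exponential in $L$, and we make no claim of accuracy for short lines or small lots.

\section{Extensions to More General Settings}\label{Ext}
\noindent\textbf{Extension to long plans}: With a fixed number of lots, the losses are of order one. With order $L$ lots they can be of order $L$, and a short run then shrinks linearly as it is relayed.

\begin{theorem}\label{T2}
Fix $\lambda<\mu$, $\delta\in(0,1/2)$, $\varepsilon>0$ and $\sigma\in(0,1/\kappa)$, and put $J=\lfloor\sigma L\rfloor$. Consider the line of Section \ref{Model} with a plan such that $J<N\le L/\delta$, $\ell_1=L$, and $(1+\delta)L\le\ell_i\le L/\delta$ for $2\le i\le N$. The line can be coupled with independent copies $\Xi_j$ of $\Xi$ so that the following holds with probability tending to one as $L\to\infty$. There are stations $t_1<\dots<t_J\le\rho^{-(1+\varepsilon)L}$ such that, after station $t_j$, the shortest run is run $j+1$ and has length $L-\Xi_1-\dots-\Xi_j$. In particular, its length after station $t_J$, divided by $L$, tends to $1-\kappa\sigma$ in probability.
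\end{theorem}

\begin{proof}
The plan lies in $[1,L^3]$. By Result \ref{R6} and the strong law of large numbers, with probability $1-o(1)$ the numbers $L-\Xi_1-\dots-\Xi_j$, $j\le J$, all lie between $(1-\kappa\sigma)L/2$ and $L+g$. Apply the preliminary results with a smaller $\delta$, so that all lengths within $g$ of these are moderate. The first $J$ collisions then proceed as in Section \ref{Passage}, with total error at most $Je^{-cg}$. No cut occurs, so the trimmed line is the true line. Result \ref{R5} transfers the conclusion from the chain and bounds $t_J$.
\end{proof}

\noindent\textbf{Settings not covered}: We do not follow a run until it disappears, since our estimates need all runs to be long. We do not treat plans with ties, such as equal lots separated by longer gaps. Switchover times and product-dependent service rates make $Q$ depend on the word, and would need new arguments. Theorem \ref{T1}(iii) holds with high probability. It does not give the expectation of $W_n$, nor the existence of $\lim W_n/n$ for fixed $L$. For independent random types, the overtaking rate $\rho^{\ell+1}$ suggests that typical runs at station $n$ have length of order $\log n$. We leave this as a conjecture.

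\section{Conclusions}\label{Concl}
We have determined what a long symmetric line of exhaustive polling stations does to a separated plan with a fixed number of large lots. With high probability, the line carries out the soliton algorithm of the box-ball system, and the solitons leave as lots in decreasing order of size. Each changeover crossed transfers a random number of customers, with explicit positive mean, from a smaller soliton to a larger one. A type 1 customer's long-run waiting time is governed by the soliton it joins, which can be very different from the lot in which it was released.

\appendix
\section{Proofs of the Preliminary Results}\label{App}

\begin{proof}[\bf Proof of Result \ref{R1}]
Just after departure $k$, list the departed customers in order of departure, followed by the others in order of arrival. Those present occupy positions $k+1,\dots,k+Q_t(k)$. The server next takes the first customer present of the type just served. If there is none, it takes the customer in position $k+1$. So the list changes exactly when a run of length $\ell<Q_t(k)$ starts at position $k+1$. In that case the customer in position $k+\ell+1$ goes to position $k+1$. On the word, this is the stated exchange.
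\end{proof}

\begin{proof}[\bf Proof of Result \ref{R2}]
(a) The sequence $Q_t(\cdot)$ is the stationary departure chain of an M/M/1 queue. It has the stated geometric law and satisfies
\[
Q_t(k+1)=(Q_t(k)-1)^++H_{k+1},
\]
where the $H_k$ are independent geometric variables with mean $\rho$ and variance $\rho(1+\rho)$. Given $Q_t(k)>\ell$, the excess $Q_t(k)-\ell$ has the law of $G$. The number of steps needed to descend one level has the law of the number $B$ served in a busy period. This gives the law of $\xi_t$.

The variable $B$ has an exponential tail, mean $1/(1-\rho)$ and variance $\rho(1+\rho)/(1-\rho)^3$. The moments of $X$ follow from $\EE G=1/(1-\rho)$ and $\EE G^2=(1+\rho)/(1-\rho)^2$. A geometric sum of copies of $B$ has an exponential tail, and so does the size-biased version of $B$. For $\lambda<\lambda'$ there is a coupling with $X\le X'$, and then $\PP(X\ne X')\le\EE X'-\EE X$. This gives the Lipschitz bound.

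(b) Put $h=\lceil\delta L/2\rceil$. Let $b$ be the first rank in the busy period of station $t'$ that contains $k'$. If $Q_{t'}(k')\ge h$, then
\[
\sum_{j=b}^{k'}S_{t'}(j)>D_{t'-1}(k'+h)-D_{t'-1}(b)\ge\sum_{j=b+1}^{k'+h}S_{t'-1}(j).
\]
Let $E$ be the event that the first sum exceeds the last for some $b\in[k'-L^{3/2},k']$. The last sum has $h-1$ more terms, so Bernstein's inequality gives $\PP(E)\le e^{-c\sqrt L}$.

If $t<t'-1$, then $E$ is independent of $Q_t(k)$. If $t=t'-1$, then $Q_t(k)$ is a function of $(D_{t-1},S_t)$ that increases in $S_t$, while $\one_E$ is a function of $(S_t,S_{t'})$ that decreases in $S_t$. Harris's inequality for product measures then shows that $E$ and $\{Q_t(k)>q\}$ are negatively correlated. In both cases $\PP(Q_t(k)>q,\,E)\le\rho^q\PP(E)$. Finally, $\PP(k'-b>L^{3/2})\le e^{-cL^{3/2}}$, which is negligible because $q\le L/\delta$.

(c) Let $k<k'$ and condition on $Q_t(k)>q$. If the chain avoids 0 between $k$ and $k'$, then $Q_t(k')>q$ requires $G+\sum_{j=k+1}^{k'}(H_j-1)>0$. This has probability at most $e^{-cL}$. After a visit to 0, the chain is stochastically below its stationary law, and so exceeds $q$ at $k'$ with probability at most $\rho^q\le e^{-cL}$.
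\end{proof}

\begin{proof}[\bf Proof of Result \ref{R3}]
Put $T=t-s$. Feed station $s+1$ with a Poisson stream $A$ of rate $\alpha$ near $\lambda$, and write $D(z)$ for the departure time at $z=(k,t)$. By \eqref{rec}, $D(z)$ is the maximum, over $j\le k$ and up-right lattice paths from $(j,s+1)$ to $z$, of $A(j)$ plus the sum of $S$ along the path. Let the optimal path start at rank $k-J$. We first show that
\begin{equation}\label{exit}
J=T\frac{\alpha^2}{(\mu-\alpha)^2}+O(T^{4/5})
\end{equation}
outside an event of probability $Ce^{-cT^{1/5}}$.

Take an independent stream $A'$ of rate $\alpha'=\alpha+\theta$, with departure times $D'$. Shift both streams so that $A(k)=A'(k)=0$, which does not change the optimal paths. Outside an event of the stated probability,
\[
|A(k-j)+j/\alpha|\le\max(T,j)^{3/5}\ \text{ for all }j\ge0,\qquad |D(z)-T/(\mu-\alpha)|\le T^{3/5},
\]
and likewise for $A'$ and $D'$. The optimal path for $A$ is also available to $A'$, so $D'(z)-A'(k-J)\ge D(z)-A(k-J)$. Hence
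\[
\theta\Big(\frac J{\alpha\alpha'}-\frac T{(\mu-\alpha)(\mu-\alpha')}\Big)\le4\max(T,J)^{3/5}.
\]
Taking $\theta=T^{-1/5}$ gives first $J=O(T)$ and then the upper bound in \eqref{exit}. Taking $\theta=-T^{-1/5}$ gives the lower bound.

Now let $\tilde A$ be a stream of rate $\alpha+m^{-1/10}$, with departure times $\tilde D$ and queue lengths $\tilde Q$. Let $z'=(k+a,t-1)$ with $1\le a\le T^{4/5}$. Since $m^{-1/10}T\ge T^{9/10}$, equation \eqref{exit} shows that the optimal $\tilde A$-path to $z'$ starts at a lower rank than the optimal $A$-path to $z$. It reaches a higher rank at station $t-1$, so the two paths share a point. Exchanging their final parts gives
\[
\tilde D(z)+D(z')\ge\tilde D(z')+D(z).
\]
As $Q_t(k)\ge a$ means $D(z)>D(z')$, it implies $\tilde Q_t(k)\ge a$. Take a union bound over $a$, and note that $\PP(Q_t(k)>T^{4/5})\le e^{-cT^{4/5}}$. Applying this to the two adjacent pairs among the rates $\lambda-m^{-1/10}$, $\lambda$ and $\lambda+m^{-1/10}$ proves \eqref{sand}.
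\end{proof}

\begin{proof}[\bf Proof of Result \ref{R4}]
The new position $k+\xi_t(k,\ell)=\min\{k'\ge k:Q_t(k')\le\ell\}$ is nondecreasing in $k$ and in $Q_t$. Also $\xi_t(k,\ell)$ is at most the size of the busy period containing $k$. Put $R_1=\lceil e^{L^2}\rceil$ and $R_{j+1}=R_j^3$. The arrival rate will vary, but $v$ always refers to the rate $\lambda$.

\emph{Step 1.} We show that, for every arrival rate within $L^{-2}$ of $\lambda$,
\begin{equation}\label{base}
\PP(|Y_T/T-v|>\varepsilon v/2)\le e^{-L^3}\qquad\text{for }e^{\sqrt L}/v\le T\le R_2 .
\end{equation}
Take $m=L^{300}$. Consider the stations $t\le R_2$ and the ranks in $[0,R_2^2]$. Outside an event of probability $e^{-cL^4}$, all busy periods there have at most $L^4$ customers, and \eqref{sand} holds there for all $s\le t-m$.

For $t\ge2m$, let $\zeta_t^\pm$ be $\min\{L^4,\xi_t(Y_{t-m},\ell)\}$ computed from $Q^{\pm,t-m}$ in place of $Q$. Let $\chi_t$ indicate that $Q^{+,t-2m}$ exceeds $\ell$ somewhere in $[Y_{t-2m},Y_{t-2m}+2mL^4]$ at station $t$, and also somewhere in this interval at a station in $(t-m,t)$. If $\xi_t(Y_{t-1},\ell)\ne\xi_t(Y_{t-m},\ell)$, then the lot has moved in between and one of these two values is nonzero. Hence, outside the exceptional event,
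\[
\zeta_t^--L^4\chi_t\le Y_t-Y_{t-1}\le\zeta_t^++L^4\chi_t .
\]

Each of $\zeta_t^+$, $\zeta_t^-$ and $\chi_t$ is $\F_t$-measurable. Each is independent of $\F_{t-2m}$, because the comparison field $Q^{\pm,s}$ is shift invariant and independent of $\F_s$. Result \ref{R2}(a) gives $\EE\zeta_t^\pm=(1+o(1))v$, and Result \ref{R2}(b) gives $L^4\EE\chi_t=o(v)$. Along each residue class modulo $2m$, each of the three sequences is independent and identically distributed. By Chernoff's bound, the sums of $\zeta_t^\pm$ and of $L^4\chi_t$ are within $\varepsilon vT/10$ of their means, except with probability $Cm\exp(-cvT/(mL^4))$. The first $2m$ stations contribute at most $2mL^4$. Since $vT\ge e^{\sqrt L}$, \eqref{base} follows.

\emph{Step 2.} Let $R\ge R_1$, $\gamma\le v$ and $\theta\le L^{-2}$. Suppose that $\PP(|Y_R/R-v|>\gamma)\le R^{-2}$ for all arrival rates within $\theta$ of $\lambda$. We show that, for all rates within $\theta-R^{-1/100}$ of $\lambda$,
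\begin{equation}\label{step}
\PP(|Y_T/T-v|>\gamma+R^{-1/2})\le\exp(-R^{1/100})\qquad\text{for }R^3\le T\le R^9 .
\end{equation}
Now take $m=\lceil R^{1/10}\rceil$, and consider the stations $t\le R^9$ and the ranks in $[0,R^{10}]$. Outside an event of probability $R^C\exp(-m^{1/6})$, all busy periods there have at most $m$ customers, and \eqref{sand} holds there for all $s\le t-m$.

For $b\ge1$ put $s=bR-m$, so that $Y_s\le Y_{bR}\le Y_s+m^2$. Run two lots through stations $bR+1,\dots,(b+1)R$. One starts at $Y_s$ and uses $Q^{-,s}$. The other starts at $Y_s+m^2$ and uses $Q^{+,s}$. Call their displacements $Z_b^-$ and $Z_b^+$. By monotonicity,
\[
Z_b^--m^2\le Y_{(b+1)R}-Y_{bR}\le Z_b^++m^2 .
\]
Each $Z_b^\pm$ is $\F_{(b+1)R}$-measurable, is independent of $\F_{(b-1)R}$, and has the law of $Y_R$ at a rate covered by the hypothesis. Apply Chernoff's bound to even and odd $b$ separately. Except with probability $e^{-cR}$, at most $T/R^2$ blocks have $|Z_b^\pm/R-v|>\gamma$ for either sign. These blocks, the first block and the incomplete last block each contribute between $0$ and $mR$ to $Y_T$. So $|Y_T/T-v|\le\gamma+Cm^2/R$, which proves \eqref{step}.

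\emph{Step 3.} By \eqref{base}, the hypothesis of Step 2 holds with $R=R_1$, $\theta=L^{-2}$ and $\gamma=\varepsilon v/2$. Equation \eqref{step} with $T=R^3$ supplies the hypothesis at the next scale. The induction continues for all $j$, because $\sum_jR_j^{-1/100}<L^{-2}$ and $\sum_jR_j^{-1/2}<\varepsilon v/2$. The intervals $[R_j^3,R_j^9]$ cover all $T\ge R_2$. Summing \eqref{base} and \eqref{step} over $T$ gives a total below $e^{-L^2}$.
\end{proof}

\begin{proof}[\bf Proof of Result \ref{R5}]
Take $m=L^{300}$, $M=m^2$ and $I=[0,2L^6]$. Block $b\ge0$ consists of stations $bM+1,\dots,(b+1)M$. For $b\ge1$, put $\G_b=\F_{bM-m}$ and compare $Q$ with $Q^{\pm,bM-m}$. For $b=0$, let $\G_0$ be trivial and compare $Q$ with itself. Call $b$ \emph{regular} if, given $\G_b$, the probability that \eqref{sand} fails somewhere in the block at a rank in $I$ is at most $e^{-L^2}$. By Result \ref{R3} and Markov's inequality, all $b\le e^{L^2}$ are regular with probability $1-o(1)$.

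We construct $\G_b$-measurable words $w_b$, starting with the given word. We stop when $w_b$ is not admissible or $b$ is not regular. Let run $i$ of $w_b$ occupy $(k_i,k_i+\ell_i]$, and put $U=\sum_iu_i\ge\rho^{\ell_*+1}$. A \emph{trigger} is a pair $(t,i)$, with $t$ in block $b$, whose size $x=\xi_t(k_i,\ell_i)$ is positive. If there is a trigger in the first $M-m$ stations of the block, the pair $(i,x)$ of the first such trigger is the \emph{mark} of the block. We obtain $w_{b+1}$ by applying the marked move, if any, as in the chain. This word is $\G_{b+1}$-measurable. Every move pushes back a changeover that lies in $[0,L^6]$, so there are at most $L^{13}$ marks before we stop.

Call a trigger \emph{faulty} if one of the following holds:
\begin{enumerate}
\item[(1)] $t$ is among the last $m$ stations of the block;
\item[(2)] $x>\sqrt L$;
\item[(3)] $Q_t(k)>\ell_*-\sqrt L$ for some $k\in I$ with $|k-k_i|\ge\delta L$;
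\item[(4)] $Q_{t'}(k)>\delta L/2$ for some $k\in I$ and some later station $t'$ of the block.
\end{enumerate}
Of any two triggers in a block, at least one is faulty. Suppose that the trimmed line enters the block with word $w_b$ and that there is no faulty trigger. Then nothing moves before the trigger, if there is one. By Result \ref{R1} and the failure of (2) and (3), its station performs only the marked move. By the failure of (4), nothing moves later in the block. So the trimmed line leaves the block with word $w_{b+1}$.

The event that $(t,i)$ is a faulty trigger is increasing in $Q$. In a regular block we can therefore bound its probability using the upper comparison line, which is independent of $\G_b$. Since $\ell_i\le L^6$ and $m^{-1/10}=L^{-30}$, changing the arrival rate changes each $u_i$ by a factor $1+O(L^{-24})$. By Result \ref{R2}, the expected number of faulty triggers given $\G_b$ is at most
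\begin{equation}\label{fault}
2mU+L^C\rho^{\ell_*}e^{-c\sqrt L}+L^Ce^{-L^2}\le L^{-20}MU .
\end{equation}
Using both comparison lines, for $1\le x\le\sqrt L+1$ the expected number of triggers of run $i$ with size at least $x$ is
\[
Mu_i\big(\PP(X\ge x)+O(L^{-24})\big)+O(Me^{-L^2}).
\]
The number of triggers other than the marked one is at most twice the number of faulty ones. Taking differences in $x$ and using \eqref{fault}, we get
\begin{equation}\label{mark}
\sum_{i,x}\big|\PP(\text{mark}=(i,x)\mid\G_b)-Mu_i\PP(X=x)\big|\le CL^{-20}MU .
\end{equation}

Three conclusions follow. First, given $\G_b$ and the existence of a mark, the law of the mark is within $CL^{-20}$ in total variation of a step of the chain from $w_b$. The word $w_b$ is a function of the earlier marks. So all the marks can be coupled with the steps of the chain with error $O(L^{-7})$.

Second, a mark has conditional probability at least $MU/2$. By \eqref{fault}, the expected number of faulty triggers before we stop is at most $2L^{-20}$ times the expected number of marks. This is $O(L^{-7})$, so with high probability the trimmed line follows the words $w_b$.

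Third, the same lower bound shows that a wait of more than $L^{14}\rho^{-\ell_*}$ stations for the next mark has probability at most $e^{-cL^{14}}$. Hence, with probability $1-o(1)$, all the waits obey the stated bound. The construction then ends within $e^{O(L)}$ blocks, before any irregular block is met.
\end{proof}

\begin{proof}[\bf Proof of Result \ref{R6}]
Let $Z$ be the distance from $z$ back to the last renewal at or before $z$. Then $\PP(Z=j)=\PP(X>j)/\EE X$ for $j\ge0$, and $\PP(\eta(z)=1)=\EE\,p(z-Z)$. As $Z$ has an exponential tail, the first claim follows.

Since $p(z)+p(-z)=1$, we have $\sum_z(\one\{z\ge0\}-p(z-j))=j+\tfrac12$. Therefore
\[
\EE\,\Xi=\EE Z+\frac12=\frac{\EE X^2}{2\,\EE X}=\frac{(1+\rho)^2}{2(1-\rho)^2}.
\]

For the symmetry, let $\PP'$ be the law under which $\eta_j=1$ with probability $p(y_{j+1})$ instead of $p(y_j)$. Reflect the renewal set about 0, and replace $\eta(z)$ by $1-\eta(-1-z)$. This maps $\PP'$ to $\PP$ and $\Xi$ to $-\Xi$. So $\PP(\Xi=-j)=\PP'(\Xi=j)$.

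Given the renewal set, both laws are concentrated on the countable set of label sequences that are 0 far to the left and 1 far to the right. The ratio of their point masses is the limit of the likelihood ratios for the labels $\eta_a,\dots,\eta_{b-1}$. That ratio telescopes to
\[
\frac{1+\rho^{y_a}}{1+\rho^{y_b}}\ \rho^{\sum_{y_a\le z<y_b}(1-\eta(z))}.
\]
For $-a$ and $b$ large the exponent equals $\Xi-y_a$, so the limit is $\rho^{\Xi}$. Hence $\PP'(\Xi=j)=\rho^j\PP(\Xi=j)$.
\end{proof}

\end{document}
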